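\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Y}{\mathbb Y}
\newcommand{\B}{\mathbb B}
\newcommand{\Out}{\mathcal O}
\newcommand{\Lc}{\mathcal T}
\newcommand{\DT}{{\rm D}_{\rm T}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
\newcommand{\Tang}[2]{{\rm T}(#1;#2)}
\newcommand{\Ncone}[2]{{\rm N}(#1;#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Almost everywhere exact first-order approximations of solution maps
to ``split'' feasibility problems}
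\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contingent derivative of the solution map to a parameterized ``split''
feasibility problem admits an outer estimate built from the derivatives of the
data. This paper asks whether, for a typical parameter, the estimate is exact as
soon as the corresponding tangent cone formula holds with the parameter frozen.
For Lipschitz data, with finite-dimensional parameters and unknowns, the answer
is affirmative at the projection of almost every point onto the solution set.
No further qualification condition is needed, and the solution map may be
discontinuous on a set of positive measure. ``Almost every point'' can be
replaced by ``any prescribed point'' exactly when the unknown has dimension at
most two, and by ``all points at once'' exactly in dimension one. An application
to the optimal value of convex programs is given.
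\end{abstract}

\section{Introduction}

Let $\Y$ be a real Banach space. Consider set-valued maps
$C:\R^k\rightrightarrows\R^n$ and $Q:\R^k\rightrightarrows\Y$ with closed convex
values, and a map $A:\R^k\times\R^n\to\Y$ which is linear in its second argument.
These data define the ``split'' feasibility problems
$$
 \hbox{find } x\in C(p) \hbox{ such that } A(p,x)\in Q(p), \leqno({\rm SFP}_p)
$$
whose solution map is $\Sigma(p)=C(p)\cap A(p,\cdot)^{-1}(Q(p))$.
Two linearizations can be attached to a pair $(p,x)\in\gph\Sigma$. The first one
keeps the parameter frozen, while the second one lets it move in a direction $u$:
\begin{align*}
 \Lc(p,x)&=\Tang{C(p)}{x}\cap A(p,\cdot)^{-1}\bigl(\Tang{Q(p)}{A(p,x)}\bigr),\\
 \Out(p,x)(u)&=\DT C(p,x)(u)\cap
 \nabla A(p,x)(u,\cdot)^{-1}\bigl(\DT Q(p,A(p,x))(u)\bigr).
\end{align*}
Here ${\rm T}$ is the contingent cone and $\DT$ is the contingent derivative.
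Accordingly, there are two exactness properties:
$$
 \Tang{\Sigma(p)}{x}=\Lc(p,x), \leqno({\rm T})
$$
$$
 \DT\Sigma(p,x)(u)=\Out(p,x)(u),\quad\forall u\in\R^k. \leqno({\rm D})
$$
In both cases the inclusion $\subseteq$ always holds.

\begin{example}[Constant data]
If the data do not depend on $p$, then (T) and (D) are equivalent. Thus, for two
externally tangent discs and $A(p,x)=x$, property (D) fails for every $p$. Any
generic statement about (D) must therefore take (T) into account.
\end{example}

\begin{example}[A discontinuous solution map]\label{ex:disc}
Let $\Theta\subset\R$ be a nowhere dense compact set of positive measure. Put
$C\equiv[-1,1]$, $Q\equiv\{0\}$ and $A(p,x)=\dist{p}{\Theta}x$. Then
$\Sigma(p)=[-1,1]$ on $\Theta$ and $\Sigma(p)=\{0\}$ elsewhere. At each $(p,x)\in\gph\Sigma$
with $p\in\Theta$ and $x\ne0$ the map $\Sigma$ is not lower semicontinuous, so no
error bound can hold uniformly in the parameter. Nevertheless, if $p$ is a density
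point of $\Theta$, both sides of (D) are equal to $\Tang{[-1,1]}{x}$.
\end{example}

The ``split'' format goes back to Censor and Elfving \cite{CE}. The above
parameterized version was studied by Uderzo in \cite{U1,U2}. In \cite{U2},
property (T) is derived from the Robinson condition, and the inclusion
$\DT\Sigma\subseteq\Out$ is proved and shown to be possibly strict. Equality is
obtained there when $C$ and $Q$ have convex graphs, $A$ is a fixed surjection and
an interiority condition holds. For general data, inner estimates are given under
a dual regularity condition (DRC), which yields a uniform error bound. It is also
stressed in \cite{U2} that approximating each value of $\Sigma$ separately is a
different matter from approximating the map $\Sigma$. This observation suggests
the question investigated below: \emph{for how many parameters, and at which
solutions, can {\rm (T)} hold while {\rm (D)} fails?}

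The pointwise calculus of tangents and graphical derivatives does not answer it.
That calculus relies on metric regularity or subregularity involving the
parameter, together with some derivability of the data (see
\cite{AF,GM,MMS,R89}). Property (T) is much weaker. For $A(p,x)=x$ it is the
conical hull intersection property, which does not ensure an error bound even for
the frozen problem \cite{BBT}. Generic differentiability is known for
semi-algebraic multifunctions \cite{DP}. For Lipschitz data, the closest work
appears to be that of Daniilidis and Quincampoix \cite{DQ}. They prove almost
everywhere differentiability for simplices with Lipschitz vertices, where
derivatives of the form ``linear map plus tangent cone'' already occur, and for
strictly convex bodies whose support points move in a uniformly Lipschitz way.
Such results concern a single Lipschitz multifunction. Here $\Sigma$ may be
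discontinuous, the relevant solutions may form a negligible part of the boundary
of $C(p)$, and differentiability of $\Sigma$ does not imply (D).

The answer is expressed through the Euclidean projection $\Pi_pz$ of a point
$z\in\R^n$, called the \emph{anchor}, onto $\Sigma(p)$. For Lipschitz data, the
range of validity of the implication ${\rm (T)}\Rightarrow{\rm (D)}$ turns out to
be the following.
\begin{center}
\begin{tabular}{l|l}
The implication holds & for all data\\ \hline
for a.e.\ $p$, at $\Pi_pz$ for a.e.\ $z$ & in every dimension $n$\\
for each fixed $z$, at $\Pi_pz$ for a.e.\ $p$ & if and only if $n\le2$\\
for a.e.\ $p$, at every $x\in\Sigma(p)$ & if and only if $n=1$
\end{tabular}
\end{center}

Section \ref{s2} fixes the assumptions and prepares the tools. Section \ref{s3}
proves the three lines of the table and shows that H\"older continuity of the data
would not suffice. Section \ref{s4} applies the main theorem to optimal value
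functions.

\section{Preliminaries}\label{s2}

\subsection{Notation and standing assumptions}

The closed unit ball is denoted by $\B$, the relative interior by $\ri$, the
normal cone of convex analysis by ${\rm N}$, and the outer Lebesgue measure by
$|\cdot|$. In the phrase ``for a.e.\ $p$ and a.e.\ $z$'' the exceptional set of
points $z$ may depend on $p$. The graph of $\DT\Sigma(p,x)$ is the closed cone
$\Tang{\gph\Sigma}{(p,x)}$. The map $\Sigma$ is \emph{proto-differentiable} at
$(p,x)$ if each $(u,v)$ in this cone satisfies
$\dist{(p,x)+t(u,v)}{\gph\Sigma}=o(t)$ as $t\downarrow0$.

The following assumptions are in force unless otherwise stated:
\begin{itemize}
\item[$(a_1)$] the values of $C$ and $Q$ are nonempty, closed and convex;
\item[$(a_2)$] $A(p,\cdot)$ is linear for every $p$;
\item[$(a_3)$] $A$, $(p,x)\mapsto\dist{x}{C(p)}$ and $(p,y)\mapsto\dist{y}{Q(p)}$
are locally Lipschitz;
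\item[$(a_4)$] for a.e.\ $p$, the map $A$ is Fr\'echet differentiable at $(p,x)$
for all $x$.
\end{itemize}
If $\dim\Y<\infty$, then $(a_4)$ follows from $(a_2)$, $(a_3)$ and Rademacher's
theorem. The map $\Out(p,x)$ is considered only for parameters as in $(a_4)$.

Two known results will be used in the following form.
\begin{itemize}
\item[(DL)] If $f:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, then for
a.e.\ $z$ each minimizer $x$ of $f-\ip{z}{\cdot}$ satisfies $z\in\ri\partial f(x)$
(Drusvyatskiy and Lewis \cite{DL}). In particular, for $p\in\dom\Sigma$ one has
$z-\Pi_pz\in\ri\Ncone{\Sigma(p)}{\Pi_pz}$ for a.e.\ $z$.
\item[(S)] For any function $\omega:\R\to\R$, the points $s$ at which
$|\omega(s+t)-\omega(s)|/t\to+\infty$ as $t\downarrow0$ form a null set
(\cite[Chapter IX, \S4]{Sa}).
\end{itemize}

\subsection{Residuals and penalization}

As in \cite{U2}, infeasibility is measured by
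$$
 \nu=\nu_1+\nu_2,\qquad \nu_1(p,x)=\dist{x}{C(p)},\qquad
 \nu_2(p,x)=\dist{A(p,x)}{Q(p)}.
$$
These functions are convex in $x$ and Lipschitz on bounded sets. The symbols
$\nu'(p,x;\cdot)$ and $\partial\nu(p,x)$ denote the directional derivative and the
subdifferential \emph{in $x$ only}, and likewise for $\nu_i$. For $x\in\Sigma(p)$
one has $0\in\partial\nu_i(p,x)$ and $\Lc(p,x)=\{v:\nu'(p,x;v)=0\}$. By polarity,
\begin{equation}\label{eq:polar}
 {\rm (T)}\quad\Longleftrightarrow\quad
 \Ncone{\Sigma(p)}{x}={\rm cl}\bigcup_{\lambda\in\N}\lambda\,\partial\nu(p,x).
\end{equation}
Moreover, $(a_3)$, $(a_4)$ and the definition of $\DT$ give
\begin{equation}\label{eq:out}
 v\in\Out(p,x)(u)\quad\Longleftrightarrow\quad
 \liminf_{t\downarrow0}\frac{\nu_i(p+tu,x+tv)}{t}=0\quad\hbox{for } i=1,2.
\end{equation}
The two lower limits may be attained along different sequences. The next property
removes this difficulty. A linear map $L:\R^k\to\R^n$ will be called a
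\emph{drift} at $(p,x)\in\gph\Sigma$ if
\begin{equation}\label{eq:drift}
 \lim_{t\downarrow0}\frac{\nu(p+tu,x+tv)}{t}=\nu'(p,x;v-Lu),
 \quad\forall (u,v)\in\R^k\times\R^n.
\end{equation}

\begin{lemma}\label{lem:drift}
If $L$ is a drift at $(p,x)$, then $\Out(p,x)(u)=Lu+\Lc(p,x)$ for every $u$.
\end{lemma}

\begin{proof}
Put $w=v-Lu$, $p_t=p+tu$ and $x_t=x+tLu$. By \eqref{eq:drift},
$\nu_i(p_t,x_t)=o(t)$. For fixed $s>1$ and small $t$, convexity and Lipschitz
continuity yield
$$
 \nu_i(p_t,x+tv)\le\nu_i(p_t,x_t)+\frac{\nu_i(p_t,x_t+stw)}{s}
 \le o(t)+\frac{\nu_i(p,x+stw)+ct}{s},
$$
with $c$ independent of $s$. Hence
$\limsup_{t\downarrow0}\nu_i(p_t,x+tv)/t\le\nu_i'(p,x;w)$ for $i=1,2$. By
\eqref{eq:drift}, the sum of the two quotients converges to the sum of these two
bounds. So each quotient converges to its own bound, and \eqref{eq:out} applies.
\end{proof}

For $\lambda\ge0$ define
$$
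 m_\lambda(p,z)=\min_{x\in\R^n}\Bigl[\tfrac12\|x-z\|^2+\lambda\nu(p,x)\Bigr]
 \le\tfrac12\dist{z}{\Sigma(p)}^2.
$$
The minimizer lies within distance $\lambda(1+\|A(p,\cdot)\|)$ of $z$, so
$m_\lambda$ is Lipschitz on bounded sets. Given also $M\ge0$, let $U_p(M,\lambda)$
be the set of anchors $z$ such that
\begin{equation}\label{eq:U}
 \tfrac12\|x'-z\|^2+\lambda\nu(p,x')\ge
 \tfrac12\dist{z}{\Sigma(p)}^2+M\,\dist{x'}{\Sigma(p)},\quad\forall x'\in\R^n,
\end{equation}
with $U_p(M,\lambda)=\varnothing$ if $\Sigma(p)=\varnothing$. Since $\gph\Sigma$
is closed, $(p,y)\mapsto\dist{y}{\Sigma(p)}$ is lower semicontinuous. Therefore
$\{(p,z):z\in U_p(M,\lambda)\}$ is closed. The case $M=0$ is ordinary exact
penalization: for $p\in\dom\Sigma$,
\begin{equation}\label{eq:U0}
 z\in U_p(0,\lambda)\ \Longleftrightarrow\
 m_\lambda(p,z)=\tfrac12\|z-\Pi_pz\|^2\ \Longleftrightarrow\
 z-\Pi_pz\in\lambda\,\partial\nu(p,\Pi_pz).
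\end{equation}

\subsection{Sections of a convex function}

Let $K\subset\R^n$ be a closed ball and let $G:K\to\R$ be continuous and convex.
A \emph{section} of $G$ of \emph{height} $t>0$ is a set
$S=\{y\in K:\gamma(y)\le t\}$, where $G-\gamma$ is affine and $\min_K\gamma=0$.
Sections are compact convex sets with nonempty interior. For measurable
$W\subseteq K$ and $\eta\in(0,1)$, let $H_\eta(W)$ be the union of all sections $S$
such that $|S\cap W|\ge\eta|S|$.

Covering theorems for sections are classical under a doubling hypothesis on the
Monge--Amp\`ere measure \cite{CG}. No such hypothesis is available here. The
following substitute adapts the engulfing argument for Macbeath regions due to
Ewald, Larman and Rogers \cite{ELR}.

\begin{lemma}\label{lem:halo}
There is a constant $c(n,\eta)$ such that $|H_\eta(W)|\le c(n,\eta)|W|$.
\end{lemma}

\begin{proof}
For a section $S$ with centroid $b$, write $S^r=b+r(S-b)$. Recall Minkowski's
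inclusion $b-S\subseteq n(S-b)$ (see \cite{Sc}). Define $\theta\in(0,1)$ by
$1-\theta^n=\eta/2$ and put $\kappa=(1-\theta)/n$.

Let $S,S'$ be sections with heights $t\ge t'$ and centroids $b,b'$, and suppose
that $y\in S^\theta\cap(S')^\theta$. If $d\in\kappa(S'-b')$, then $y\pm d\in S'$,
whence
$$
 G(y+d)+G(y-d)-2G(y)\le2t'\le2t.
$$
For the function $\gamma$ defining $S$, this gives $\gamma(y+d)\le4t$. If
$\gamma(y_0)=0$, it follows that $y_0+\frac14(y+d-y_0)\in S$, so $d\in5(S-S)$.
Thus $S'-b'\subseteq5\kappa^{-1}(S-S)$. As $y\in S\cap S'$, one obtains
\begin{equation}\label{eq:engulf}
 (S')^2\subseteq S+15\kappa^{-1}(S-S)\subseteq S^\Lambda,
 \qquad\Lambda=1+15(n+1)/\kappa.
\end{equation}

The set $H_\eta(W)$ is covered by the interiors of the sets $S^2$ with
$|S\cap W|\ge\eta|S|$. By inner regularity, it suffices to bound the measure of a
finite union of such sets. List the corresponding sections by nonincreasing
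height, and retain $S$ if $S^\theta$ misses the sets $\tilde S^\theta$ of all
previously retained sections $\tilde S$. By \eqref{eq:engulf}, the finite union is
covered by the sets $S^\Lambda$ with $S$ retained. Since
$|S^\theta\cap W|\ge\eta|S|/2$ and the retained $S^\theta$ are disjoint, its
measure is at most $2\Lambda^n|W|/\eta$.
\end{proof}

\section{Exactness of the outer approximation}\label{s3}

Two obstacles separate (T) from (D). The two residuals may be small at different
scales, and a point with a small residual may be far from the solution set. The
next two propositions deal with them in turn. The first one rests on an envelope
formula in the spirit of Danskin \cite{Da}. The usual continuity of the parameter
derivative is missing, and Lemma \ref{lem:halo} takes its place.

\begin{proposition}[Existence of a drift]\label{pro:drift}
Let $\lambda>0$. For a.e.\ $p$ and a.e.\ $z\in U_p(0,\lambda)$, there is a drift at
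$(p,\Pi_pz)$.
\end{proposition}

\begin{proof}
The convex functions
$$
 F(q,\cdot)=\tfrac12\|\cdot\|^2+\lambda\nu(q,\cdot),\qquad
 G(q,\cdot)=\tfrac12\|\cdot\|^2-m_\lambda(q,\cdot)
$$
are conjugate to each other. By the theorems of Rademacher and Fubini, for
a.e.\ $p$ the gradient $a(y)=\nabla_pG(p,y)$ exists for all $y$ in a set $\Omega$
of full measure. Fix such a $p\in\dom\Sigma$. It suffices to consider anchors in a
bounded set. Choose a closed ball $K$ so large that $\partial_xF(q,x')\subseteq K$
whenever $\|q-p\|\le1$ and $\|x'-\Pi_pz\|\le1$ for one of these anchors $z$.

\emph{Step 1: choice of the anchor.} By the theorems of Egorov and Lusin, there
are compact sets $E_j\subseteq K\cap\Omega$ with $|K\setminus E_j|\to0$, such that
$a$ is continuous on $E_j$ and
$$
 G(p+h,y)-G(p,y)=\ip{a(y)}{h}+o(\|h\|)\quad\hbox{uniformly in } y\in E_j.
$$
Lemma \ref{lem:halo}, applied to $G(p,\cdot)$, shows that
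$\bigcap_jH_\eta(K\setminus E_j)$ is null for each $\eta$. Taking $\eta=\theta^n$,
one sees that a.e.\ $z$ has the following property.
\begin{itemize}
\item[$(*)$] For each rational $\theta\in(0,1)$ there is $E\in\{E_j\}$ which meets
$y+\theta(S-y)$, for every section $S\ni z$ and every $y\in S$.
\end{itemize}
Fix such a $z\in U_p(0,\lambda)$ and put $x=\Pi_pz$. Define
$$
 \gamma(y)=G(p,y)+F(p,x)-\ip{y}{x}\ge0,\qquad
 Z=\{\gamma=0\}=x+\lambda\,\partial\nu(p,x)\subseteq K.
$$
By \eqref{eq:U0}, $z\in Z$. So the sets $S_t=\{y\in K:\gamma(y)\le t\}$ are
sections containing $z$, and they decrease to $Z$ as $t\downarrow0$. By $(*)$ and
compactness, $E$ meets $y+\theta(Z-y)$ for each $y\in Z$. As $\theta$ is arbitrary,
$Z\cap\Omega$ is dense in $Z$.

\emph{Step 2: an envelope formula.} Fix $(u,v)$ and set
$\Delta_t(y)=[G(p+tu,y)-G(p,y)]/t$. For small $t>0$, conjugacy gives
$$
 \Phi_t:=\frac{F(p+tu,x+tv)-F(p,x)}{t}=\max_{y\in K}\psi_t(y),\qquad
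 \psi_t(y)=\ip{y}{v}-\Delta_t(y)-\frac{\gamma(y)}{t}.
$$
The function $\psi_t$ is concave, since it differs from $-G(p+tu,\cdot)/t$ by an
affine function. The claim is that
\begin{equation}\label{eq:env}
 \lim_{t\downarrow0}\Phi_t=\Phi:=
 \sup_{y\in Z\cap\Omega}\bigl[\ip{y}{v}-\ip{a(y)}{u}\bigr].
\end{equation}
Testing the maximum with $y\in Z\cap\Omega$ gives $\liminf\Phi_t\ge\Phi$.

For the converse, let $c>0$ bound $|\ip{y}{v}|+|\Delta_t(y)|$ for $y\in K$ and
small $t$. Then $-c\le\psi_t(z)\le\Phi_t\le c$. Hence a maximizer $y_t$ of $\psi_t$
lies in $S_{2ct}$, and $\psi_t\ge-3c$ on $S_{2ct}$. Given $\theta$, use $(*)$ to
pick $e_t\in E\cap[y_t+\theta(S_{2ct}-y_t)]$. By concavity,
$$
 \Phi_t\le\psi_t(e_t)+4c\theta\le\ip{e_t}{v}-\Delta_t(e_t)+4c\theta.
$$
All cluster points of $e_t$ lie in $E\cap Z$. On $E$, the functions $\Delta_t$
converge uniformly to the continuous function $\ip{a(\cdot)}{u}$. Thus
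$\limsup\Phi_t\le\Phi+4c\theta$, and \eqref{eq:env} follows.

\emph{Step 3: $a$ is affine on $Z\cap\Omega$.} As $G(p,\cdot)$ is affine on $Z$,
each $\Delta_t$ is convex on $Z$. These functions converge on a dense subset of
$\ri Z$, hence on all of $\ri Z$, to a finite convex function
\cite[Theorem 10.8]{R70}. So $a|_{\Omega\cap\ri Z}$ has a continuous extension
$\tilde a$ to $\ri Z$ such that $\ip{\tilde a(\cdot)}{u}$ is convex for every $u$.
Using both $u$ and $-u$, one sees that $\tilde a$ is affine. Write
$\tilde a(y)=a_0+L^*(y-x)$ with $L:\R^k\to\R^n$ linear.

If $y\in Z\cap\Omega$ and $y'\in\ri Z$, the inequality
$2\Delta_t((y+y')/2)\le\Delta_t(y)+\Delta_t(y')$ gives in the limit
$\ip{\tilde a(y)}{u}\le\ip{a(y)}{u}$ for all $u$. Therefore $a=\tilde a$ on the
whole of $Z\cap\Omega$.

Now \eqref{eq:env} and the density of $Z\cap\Omega$ yield
$\Phi=\ip{x}{v}-\ip{a_0}{u}+\lambda\nu'(p,x;v-Lu)$. Since $\nu(p,x)=0$, this means
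$$
 \lim_{t\downarrow0}\frac{\nu(p+tu,x+tv)}{t}
 =\nu'(p,x;v-Lu)-\lambda^{-1}\ip{a_0}{u}.
$$
The left side is nonnegative. The choice $v=Lu$, with $u$ arbitrary, forces
$a_0=0$.
\end{proof}

The second proposition concerns a single problem. It provides, for almost every
anchor, a replacement for the error bound that (T) does not guarantee.

\begin{proposition}[Reinforced exact penalization]\label{pro:pen}
Let $p\in\dom\Sigma$ and $M\in\N$. Almost every $z$ such that {\rm (T)} holds at
$(p,\Pi_pz)$ belongs to $U_p(M,\lambda)$ for some $\lambda\in\N$.
\end{proposition}

\begin{proof}
Drop $p$ from the notation and write $d(y)=\dist{y}{\Sigma}$. Let $X$ be the set of
solutions at which (T) holds. By \eqref{eq:polar}, a solution $x$ lies in $X$ iff
$$
 \dist{y}{\Ncone{\Sigma}{x}}=\inf_{\lambda\in\N}\dist{y}{\lambda\,\partial\nu(x)}
 \quad\hbox{for all rational } y.
$$
Each of these distances is lower semicontinuous in $x\in\Sigma$, so $X$ is Borel.
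A convex set contains the relative interior of its closure. Hence (DL),
\eqref{eq:polar} and \eqref{eq:U0} imply
\begin{equation}\label{eq:mult}
 \Bigl|\Pi^{-1}(X)\setminus\bigcup_{j\in\N}U(0,j)\Bigr|=0.
\end{equation}

Fix $R>0$. The image under $\Pi$ of Lebesgue measure on $R\B$ is inner regular. So
it suffices to consider anchors in $R\B\cap\Pi^{-1}(X_0)$, where $X_0\subseteq X$
is compact. Choose a closed ball $K\supseteq R\B\cup(X_0+2\B)$ and put
$$
 W_j=\{y\in K:\dist{\Pi y}{X_0}\le1/j\}\setminus U(0,j).
$$
These sets decrease, and $|W_j|\to0$ by \eqref{eq:mult}. Consider on $K$ the
sections of the convex function
$$
 G(y)=\tfrac12\|y\|^2-\tfrac12d(y)^2
 =\max_{x\in\Sigma}\bigl[\ip{y}{x}-\tfrac12\|x\|^2\bigr],
$$
and set $\theta=1/(4M+2)$. Let $z\in R\B\cap\Pi^{-1}(X_0)$ belong to some
$U(0,\lambda_0)$, but to no $U(M,i)$ with $i\in\N$. By \eqref{eq:mult} and Lemma
\ref{lem:halo}, it is enough to show that $z\in H_{\theta^n}(W_j)$ for every $j$.

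Choose points $x_i$ such that, with $d_i=d(x_i)$,
\begin{equation}\label{eq:viol}
 \tfrac12\|x_i-z\|^2+i\nu(x_i)<\tfrac12d(z)^2+Md_i.
\end{equation}
Since $d_i\le\|x_i-z\|+d(z)$, the sequence $(x_i)$ is bounded. Since
$z\in U(0,\lambda_0)$, one has $(i-\lambda_0)\nu(x_i)<Md_i$. So $d_i>0$ for large
$i$, and $\nu(x_i)=o(d_i)$. Every cluster point of $(x_i)$ thus lies in $\Sigma$,
whence $d_i\to0$. By \eqref{eq:viol}, $x_i\to\Pi z$.

The function
$$
 \psi_i(y)=\tfrac12\|y-x_i\|^2-\tfrac12d(y)^2
$$
differs from $G$ by an affine function, and $\psi_i(z)<Md_i$. For large $i$ the
point $y_i=\Pi x_i+(x_i-\Pi x_i)/d_i$ lies in $K$ and satisfies
$$
 \psi_i(y_i)=\tfrac12(1-d_i)^2-\tfrac12\le-d_i/2.
$$
Consequently $S_i=\{y\in K:\psi_i(y)\le Md_i\}$ is a section containing $z$ and
$y_i$. On its subset $V_i=y_i+\theta(S_i-y_i)$, convexity gives $\psi_i\le-d_i/4$.

Fix $j$. For large $i$ one has $j\nu(x_i)<d_i/4$, so
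$$
 \tfrac12\|x_i-y\|^2+j\nu(x_i)<\tfrac12d(y)^2,\quad\forall y\in V_i.
$$
This says that $V_i\cap U(0,j)=\varnothing$. Furthermore, uniformly in $y\in S_i$,
$$
 \tfrac12\|\Pi y-\Pi x_i\|^2\le\tfrac12\|y-\Pi x_i\|^2-\tfrac12d(y)^2
 \le\psi_i(y)+O(d_i)\le O(d_i).
$$
As $\Pi x_i\to\Pi z\in X_0$, it follows that $V_i\subseteq W_j$ for large $i$.
Since $|V_i|=\theta^n|S_i|$, one concludes that $z\in H_{\theta^n}(W_j)$.
\end{proof}

\begin{theorem}[Almost everywhere exactness]\label{thm:main}
Under $(a_1)$--$(a_4)$, for a.e.\ $p\in\dom\Sigma$ and a.e.\ $z\in\R^n$ the
following assertions about $x=\Pi_pz$ are equivalent:
\begin{itemize}
\item[(i)] property {\rm (T)} holds at $(p,x)$;
\item[(ii)] there is a linear map $L:\R^k\to\R^n$ such that
$$
 \DT\Sigma(p,x)(u)=\Out(p,x)(u)=Lu+\Tang{\Sigma(p)}{x},\quad\forall u\in\R^k.
$$
\end{itemize}
When they hold, $\Sigma$ is proto-differentiable at $(p,x)$ and $L$ can be taken
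to be a drift.
\end{theorem}

\begin{proof}
Since $\Out(p,x)(0)=\Lc(p,x)$ by \eqref{eq:out}, assertion (ii) implies (i).

For the converse, recall that the sets $\{(q,z):z\in U_q(M,\lambda)\}$ are closed.
By the Lebesgue density theorem and Fubini's theorem, for a.e.\ $p$ and a.e.\ $z$
the following holds for all integers $M,\lambda$: if $p$ belongs to
$$
 P(M,\lambda)=\{q:z\in U_q(M,\lambda)\},
$$
then it is a density point of this set. Fix such a pair $(p,z)$ which is not
exceptional for Propositions \ref{pro:drift} and \ref{pro:pen}, for any integer
values of $\lambda$ and $M$. Assume (i). Then $z\in U_p(0,\lambda_0)$ for some
positive integer $\lambda_0$, and there is a drift $L$ at $(p,x)$. Lemma
\ref{lem:drift} gives the second equality in (ii).

Take $v\in\Out(p,x)(u)$. By \eqref{eq:drift}, $\nu(p+tu,x+tv)=o(t)$. Let $c$ be a
Lipschitz constant of $m_{\lambda_0}(\cdot,z)$ near $p$. For $q$ near $p$,
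\begin{equation}\label{eq:low}
 \tfrac12\dist{z}{\Sigma(q)}^2\ge m_{\lambda_0}(q,z)
 \ge\tfrac12\|x-z\|^2-c\|q-p\|.
\end{equation}
Given $M\in\N$, choose $\lambda\in\N$ with $p\in P(M,\lambda)$. By density, for all
small $t>0$ there are points $q_t=p+tu+o(t)$ in $P(M,\lambda)$. They satisfy
$\nu(q_t,x+tv)=o(t)$. Now apply \eqref{eq:U} at $q_t$ with $x'=x+tv$. In view of
\eqref{eq:low}, this gives
$$
 M\,\dist{x+tv}{\Sigma(q_t)}\le t\bigl(\ip{x-z}{v}+c\|u\|\bigr)+o(t).
$$
Therefore
$$
 \limsup_{t\downarrow0}\frac{\dist{(p,x)+t(u,v)}{\gph\Sigma}}{t}
 \le\frac{\ip{x-z}{v}+c\|u\|}{M}.
$$
The constant $c$ does not depend on $M$, so the upper limit is zero. This proves
$\Out(p,x)(u)\subseteq\DT\Sigma(p,x)(u)$. The reverse inclusion is
\cite[Theorem 3.2]{U2}, and is also immediate from \eqref{eq:out}. The same upper
limit then gives proto-differentiability.
\end{proof}

\begin{remark}
If the values of $C$ and $Q$ are polyhedral, as in Example \ref{ex:disc}, then (T)
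is automatic, so (ii) holds for a.e.\ $p\in\dom\Sigma$ and a.e.\ $z$. In general,
for a.e.\ $p$ the solutions at which (T) holds and (D) fails have a null preimage
under $\Pi_p$. By the local Steiner formula \cite[Section 4.2]{Sc}, they are
negligible for every curvature measure of $\Sigma(p)$. So the theorem covers edges
and vertices, where the two constraints may interact, as well as the smooth part
of the boundary.
\end{remark}

The anchor is often prescribed. For instance, $z=0$ selects the minimum-norm
solution. In low dimension this causes no harm.

\begin{theorem}[Exactness in low dimension]\label{thm:low}
Assume $(a_1)$--$(a_4)$.
\begin{itemize}
\item[(i)] If $n=1$, then for a.e.\ $p$ property {\rm (T)} implies {\rm (D)} at
every $x\in\Sigma(p)$.
\item[(ii)] If $n=2$ and $z\in\R^2$ is fixed, then for a.e.\ $p\in\dom\Sigma$
property {\rm (T)} implies {\rm (D)} at $x=\Pi_pz$.
\end{itemize}
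\end{theorem}

\begin{proof}
Write $T=\Tang{\Sigma(p)}{x}$ and $N=\Ncone{\Sigma(p)}{x}$. In any dimension, for
a.e.\ $p$ the implication holds at all solutions with $\dim N\in\{0,n\}$. Indeed,
if $\dim N=n$, then $\Pi_p^{-1}(x)=x+N$ has positive measure and Theorem
\ref{thm:main} applies. If $\dim N=0$, then $x$ lies in an open ball
$B\subseteq\Sigma(p)$ with rational center and radius. Outside a null set, $p$ is a
density point of the closed set $\{q:B\subseteq\Sigma(q)\}$ for each such $B$. Then
$\DT\Sigma(p,x)\equiv\R^n$, which gives (D). This proves (i).

To prove (ii), put $x(q)=\Pi_qz$. It remains to treat the parameters $p$ at which
(T) holds and either $z\in\Sigma(p)$ or $\dim N=1$. In the first case
$z\in U_p(0,0)$. In the second case the closure in \eqref{eq:polar} is redundant,
so $z\in U_p(0,\lambda)$ for some $\lambda\in\N$. By Lusin's theorem, it therefore
suffices to consider a.e.\ $p$ in a compact set $E$ with these two properties:
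\begin{itemize}
\item $z\in U_q(0,\lambda)$ for all $q\in E$, with a fixed integer $\lambda\ge0$;
\item $x(q)$, $\dist{y}{\Sigma(q)}$ and $\nu_i'(q,x(q);y)$ are continuous in
$q\in E$ for all rational $y$, and hence for all $y$.
\end{itemize}
Write $x=x(p)$. For $t_j\downarrow0$ and $q_j=p+t_ju+o(t_j)\in E$, one has
\begin{equation}\label{eq:vel}
 \frac{x(q_j)-x}{t_j}\to\zeta\quad\Longrightarrow\quad
 \zeta+T\subseteq\DT\Sigma(p,x)(u).
\end{equation}
In fact, each $y\in\Sigma(p)$ is a limit of points $y_j\in\Sigma(q_j)$. For $s>0$
and large $j$, the point $x(q_j)+st_j(y_j-x(q_j))$ lies in $\Sigma(q_j)$. So
$\zeta+s(y-x)\in\DT\Sigma(p,x)(u)$, and \eqref{eq:vel} follows by taking the
closure.

\emph{Case 1: $\lambda=0$.} Here $x(\cdot)\equiv z$ on $E$. Let $p$ be a density
point of $E$. By \eqref{eq:vel}, $T\subseteq\DT\Sigma(p,x)(u)$ for all $u$. If
$v\in\Out(p,x)(u)$ and $i\in\{1,2\}$, there are $t_j\downarrow0$ and
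$q_j=p+t_ju+o(t_j)\in E$ such that
$$
 \nu_i'(q_j,z;v)\le\nu_i(q_j,z+t_jv)/t_j\to0.
$$
By continuity, $\nu_i'(p,z;v)=0$. So $v\in\Lc(p,x)=T$, and (D) holds.

In the remaining cases $z\notin\Sigma(p)$ and $\dim N=1$. After a countable
subdivision of $E$, one may write $x(q)-z=\rho(q)(\cos\omega(q),\sin\omega(q))$ on
$E$, with $\rho>0$ and $\omega$ continuous. The function
$\rho=\sqrt{2m_\lambda(\cdot,z)}$ is Lipschitz on $E$. Extend $\omega$ outside $E$
by a constant not belonging to $\omega(E)$, and apply (S) on lines with rational
direction. By Fubini's theorem, for a.e.\ $p\in E$ and each rational $u$ there are
$t_j\downarrow0$ with $\omega(p+t_ju)-\omega(p)=O(t_j)$. This forces $p+t_ju\in E$
for large $j$. Along a subsequence, the premise of \eqref{eq:vel} then holds with
some limit $\zeta_u$.

\emph{Case 2: $N$ is a ray.} Then $T=\{w:\ip{x-z}{w}\ge0\}$. Both sets
$\partial\nu_i(p,x)$ lie in $N$, and one of them is not $\{0\}$. So
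$z-x\in\mu\,\partial\nu_i(p,x)$ for some $i$ and some integer $\mu\ge\lambda$. The
locally Lipschitz function
$$
 \tilde m(q)=\min_{x'}\Bigl[\tfrac12\|x'-z\|^2+\mu\nu_i(q,x')\Bigr]
$$
satisfies $\tilde m\le m_\mu(\cdot,z)$, with equality at $p$. Only countably many
such functions occur, so both may be assumed differentiable at $p$. They then have
the same gradient $g$ there. Since $m_\mu(q,z)=\frac12\|x(q)-z\|^2$ on $E$, one has
$\ip{x-z}{\zeta_u}=\ip{g}{u}$. Testing $\tilde m(p+tu)$ with $x'=x+tv$ and using
\eqref{eq:out} gives
$$
 \gph\Out(p,x)\subseteq\{(u,v):\ip{g}{u}\le\ip{x-z}{v}\}.
$$
The fibre of this half-space over a rational $u$ is $\zeta_u+T$. By \eqref{eq:vel},
the closed set $\gph\DT\Sigma(p,x)$ contains all these fibres, hence the whole
half-space. So (D) holds.

\emph{Case 3: $N$ is a line.} Then $T$ is a line, and $x$ lies in the open interval
$I=\ri\Sigma(p)$. As $\nu(p,\cdot)$ vanishes on $I$, the set $\partial\nu(p,y)$ does
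not depend on $y\in I$. The same is true of $\sigma=\nu'(p,y;\cdot)$, so (T) holds
throughout $I$. Since $\Pi_p^{-1}(I)=I+N$, Theorem \ref{thm:main} provides points
$y_j\to x$ in $I$ with drifts $L_j$.

The sublinear function $\sigma$ vanishes exactly on $T$, so the $L_j$ can be taken
with values in $T^\perp$. Lipschitz continuity gives $\sigma(-L_ju)\le c\|u\|$.
Hence the $L_j$ are bounded, and one may assume $L_j\to L$. For fixed $(u,v)$, the
functions $y\mapsto\nu(p+tu,y+tv)/t$ are convex and uniformly bounded near $x$ in
$I$. They are therefore equi-Lipschitz near $x$ in $I$, which shows that $L$ is a
drift at $(p,x)$. By Lemma \ref{lem:drift}, $\Out(p,x)(u)=Lu+T$. For rational $u$
this line contains $\zeta_u$, so it lies in $\DT\Sigma(p,x)(u)$ by \eqref{eq:vel}.
Closedness of the graph extends this to all $u$.
\end{proof}

The next examples show that both dimension bounds are sharp. In each of them
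$A(p,x)=x$, and a fixed ball lies in all the values of $C$ and $Q$. Thus the
Robinson condition holds, and (T) is true everywhere
\cite[Proposition 3.1]{U2}. Products with a Euclidean space give examples in all
higher dimensions.

\begin{example}[Exactness failure in the plane, with constant $\Sigma$]
The construction uses a self-affine carpet of the kind studied in \cite{Mc}. Start
from the cell $[0,1]^2$ in the $(p,s)$-plane. At step $j\ge1$, divide each current
cell into $25$ columns and $5$ rows. In each odd column keep the cell in row $2$,
and call the union of rows $3$--$5$ a \emph{gap}. In each even column keep the cell
in row $4$, and call the union of rows $1$--$3$ a gap. A gap of step $j$ has size
$25^{-j}\times3\cdot5^{-j}$, and all gaps have pairwise disjoint interiors.

Fix a smooth function $\chi\ge0$ with compact support in $(0,1)^2$, equal to $1$ on
$\{\frac12\}\times[\frac13,\frac23]$. Transplant $25^{-j}\chi$ to each gap of step
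$j$ by translating and rescaling the two variables. The derivatives $\partial_p$
and $\partial_s^2$ of all these functions are bounded by one constant
$1/\varepsilon$. Let $b_1$ and $b_2$ be their sums over odd and even steps,
respectively, and set
$$
 C(p)=\{(s,r):r\ge s^2-\varepsilon b_1(p,s)\},\qquad
 Q(p)=\{(s,r):r\ge s^2-\varepsilon b_2(p,s)\}.
$$
The series converge uniformly and their terms have disjoint supports. So these
sets are closed, convex and Lipschitz in $p$ for the Hausdorff distance. Since
$\min\{b_1,b_2\}=0$, one has $\Sigma(p)=\{(s,r):r\ge s^2\}$ for all $p$.

For each $p\in[0,1]$ there is $s$ such that $(p,s)$ lies in a kept cell of every
step. Then $b_1(p,s)=b_2(p,s)=0$. Put $x=(s,s^2)$. Suppose that at step $j$ the
cell of $(p,s)$ is not in the last column, and let $p+t_j$ be the midpoint of the
next column. Then $0<t_j\le\frac32\,25^{-j}$, and $s$ lies in the middle row of the
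gap of that column. Hence $b_i(p+t_j,s)=25^{-j}\ge\frac23t_j$, where
$i\equiv j\pmod2$. For a.e.\ $p\in[0,1]$ this occurs for infinitely many $j$ of
each parity. Consequently
$$
 (0,-\tfrac23\varepsilon)\in\Out(p,x)(1),\qquad
 (0,-\tfrac23\varepsilon)\notin\DT\Sigma(p,x)(1)=\{v:v_2\ge2sv_1\}.
$$
\end{example}

\begin{example}[Exactness failure at the minimum-norm solution in $\R^3$]
Let $\alpha=\log4/\log3\in(1,2)$. The standard parameterization $w$ of the von Koch
curve satisfies $\|w(p)-w(q)\|^\alpha\asymp|p-q|$ on $[0,1]$ (see \cite{Tu}). Scale
it into the disc $\frac12\B$ and put $e=(w,\sqrt{1-\|w\|^2})$. This is a curve on
the unit sphere of $\R^3$ such that, for some $c\ge1$,
$$
 c^{-1}|p-q|\le\|e(p)-e(q)\|^\alpha\le c|p-q|,\quad\forall p,q\in[0,1].
$$
Let $r_j=1/j!$, $J_1=\bigcup_{j\ {\rm odd}}(r_{j+1},r_j]$ and
$J_2=(0,+\infty)\setminus J_1$. Distribute the tangent lines of $\rho^\alpha$
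between the two functions
$$
 \phi_i(\rho)=\sup_{r\in J_i}\,
 \max\{0,\ \alpha r^{\alpha-1}\rho-(\alpha-1)r^\alpha\},\qquad\rho\ge0.
$$
They are convex and nondecreasing, and $\max\{\phi_1,\phi_2\}=\rho^\alpha$.
Suppose that $(r_{j+1},r_j]$ misses $J_i$, and take $\rho=\sqrt{r_jr_{j+1}}$ with
$j$ large. The terms with $r>r_j$ vanish, so
$\phi_i(\rho)\le\alpha r_{j+1}^{\alpha-1}\rho$. It follows that
\begin{equation}\label{eq:phi}
 \liminf_{\rho\downarrow0}\phi_i(\rho)/\rho^\alpha=0,\qquad i=1,2.
\end{equation}
Define
$$
 h_i(p,x)=\max_{q\in[0,1]}
 \Bigl[\tfrac1{36}\phi_i(\|x-e(q)\|)+1-\ip{e(q)}{x}-4c|p-q|\Bigr],
$$
$$
 C(p)=\{x\in3\B:h_1(p,x)\le0\},\qquad Q(p)=\{x\in3\B:h_2(p,x)\le0\}.
$$
The functions $h_i$ are convex in $x$ and $4c$-Lipschitz in $p$, and they are at
most $-\frac14$ at $x=(0,0,2)$. Moving toward this point shows that
$\nu_i\le20\max\{h_i,0\}$ on $\R\times3\B$. In particular, $C$ and $Q$ are
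Lipschitz for the Hausdorff distance.

Fix any $p\in[0,1)$. With $\rho=\|e(p)-e(q)\|\le2$, the term of index $q$ in
$h_i(p+t,e(p))$ is
$$
 \tfrac1{36}\phi_i(\rho)+\tfrac12\rho^2-4c|p+t-q|\le2c|p-q|-4c|p+t-q|.
$$
For $t=0$ this shows that $e(p)\in\Sigma(p)$. The constraint of index $q=p$ gives
$\ip{e(p)}{x}\ge1$ on $\Sigma(p)$, so $e(p)=\Pi_p0$. For $t>0$, the terms with
$|p-q|\ge2t$ are nonpositive. Hence
$$
 h_i(p+t,e(p))\le\tfrac1{36}\phi_i(\rho_t)+\tfrac12\rho_t^2,
 \qquad\rho_t=(2ct)^{1/\alpha}.
$$
Since $\rho_t^2=o(t)$, relations \eqref{eq:phi} and \eqref{eq:out} yield
$0\in\Out(p,e(p))(1)$.

Suppose that $0\in\DT\Sigma(p,e(p))(1)$. Then there are $t_j\downarrow0$ and
$x_j=e(p)+o(t_j)$ in $\Sigma(p+t_j)$. The two constraints of index $q=p+t_j$ give
$$
 \tfrac1{36}\|x_j-e(p+t_j)\|^\alpha\le\|x_j\|-1\le o(t_j).
$$
This contradicts $\|x_j-e(p+t_j)\|\ge(t_j/c)^{1/\alpha}-o(t_j)$. Thus (D) fails at
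the minimum-norm solution for \emph{every} $p\in[0,1)$.
\end{example}

Finally, Lipschitz continuity cannot be relaxed to H\"older continuity in any of
the above theorems.

\begin{example}[H\"older data]
Starting from $[0,1]$, remove at step $j\ge1$ a central open gap of length
$2^{-j}j^{-2}$ from each remaining interval. The resulting Cantor set $\Theta$ has
measure $1-\pi^2/12>0$. Over each gap of step $j$ place a symmetric tent of height
$2^{-j}$. Let $b_1$ and $b_2$ be the sums of the tents of odd and even steps. Both
are H\"older continuous with every exponent less than $1$. Take
$C(p)=[-b_1(p),+\infty)$, $Q(p)=[-b_2(p),+\infty)$ and $A(p,x)=x$. Then
$\Sigma\equiv[0,+\infty)$ and (T) holds everywhere.

Almost every $p\in\Theta$ lies to the left of the gap removed from its interval at
infinitely many odd and infinitely many even steps $j$. The midpoint of that gap
is within $2^{-j}$ of $p$. Hence $-1\in\Out(p,0)(1)\setminus\DT\Sigma(p,0)(1)$,
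although $0=\Pi_pz$ for all $z\le0$.
\end{example}

\section{An application to convex programs with ``split'' feasibility
constraints}\label{s4}

Let $\vartheta:\R^k\times\R^n\to\R$ be of class $C^2$ and convex in $x$. For
$\xi\in\R^n$, consider the optimal value
$$
 \varphi_\xi(p)=\inf\{\vartheta(p,x)-\ip{\xi}{x}:\ x\in\Sigma(p)\},
$$
with $\inf\varnothing=+\infty$. This function may be discontinuous on a set of
positive measure, as the data of Example \ref{ex:disc} show. Its lower directional
derivative is nevertheless given, generically, by the linearized program.

\begin{proposition}[Linearization of the optimal value]
Assume $(a_1)$--$(a_4)$ and let $C$ be locally bounded. For a.e.\ $p\in\dom\Sigma$
and a.e.\ $\xi$, every minimizer $x$ at which {\rm (T)} holds satisfies
$$
 \liminf_{u'\to u,\ t\downarrow0}
 \frac{\varphi_\xi(p+tu')-\varphi_\xi(p)}{t}
 =\min_{v\in\Out(p,x)(u)}\bigl[\nabla\vartheta(p,x)(u,v)-\ip{\xi}{v}\bigr],
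 \quad\forall u\in\R^k,
$$
and this quantity is linear in $u$.
\end{proposition}

\begin{proof}
If $x$ is a minimizer, the anchor $z=x+\xi-\nabla_x\vartheta(p,x)$ satisfies
$\Pi_pz=x$. Thus
$$
 \xi=z-\Pi_pz+\nabla_x\vartheta(p,\Pi_pz).
$$
The right side is locally Lipschitz in $z$, so it maps null sets to null sets.
Hence, for a.e.\ $p$ and a.e.\ $\xi$, none of these anchors is exceptional for
Theorem \ref{thm:main} or Proposition \ref{pro:pen}. By the theorem and the
optimality of $x$, the minimum in the statement is attained at $v=Lu$. It is
therefore a linear form $\ell(u)$. Since $Lu\in\DT\Sigma(p,x)(u)$, the lower limit
is at most $\ell(u)$.

By \eqref{eq:U0}, $\xi-\nabla_x\vartheta(p,x)\in\lambda\,\partial\nu(p,x)$ for some
$\lambda\in\N$. Choose $R\in\N$ with $C(q)\subseteq R\B$ for $q$ near $p$, and put
$$
 \tilde\varphi(q,\xi)=\min_{x'\in R\B}
 \bigl[\vartheta(q,x')-\ip{\xi}{x'}+\lambda\nu(q,x')\bigr].
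$$
Then $\tilde\varphi(\cdot,\xi)\le\varphi_\xi$ near $p$, with equality at $p$. Only
countably many functions $\tilde\varphi$ occur, and they are locally Lipschitz. So
one may assume that $g=\nabla_q\tilde\varphi(p,\xi)$ exists. The lower limit then
lies between $\ip{g}{u}$ and $\ell(u)$ for every $u$. Two linear forms ordered in
this way coincide, which completes the proof.
\end{proof}

\section{Conclusions}

For Lipschitz ``split'' feasibility problems, the tangent cone formula for the
frozen problem yields the exact contingent derivative of the solution map, for
almost every parameter and almost every anchor. A prescribed anchor is admissible
exactly up to dimension two, and all solutions can be treated at once only in
dimension one.

These results do not replace pointwise conditions such as (DRC) at an individual
parameter. In particular, a minimizer with respect to both $p$ and $x$ may be an
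exceptional pair. Finite dimensionality of the unknown is used essentially in
Lemma \ref{lem:halo}. Whether Theorem \ref{thm:main} extends to Gaussian anchors
in a Hilbert space is left open.

\end{document}
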